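# The Sharp Hölder Exponent of Markov–Dubins Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov–Dubins interpolating curve is a shortest planar curve of bounded curvature through $N+1$ ordered nodes, with given directions at its two ends. Its length can jump upwards under small changes of the data. We ask how fast it can fall. We prove that, near any given data, a change of size $\varepsilon$ in the nodes, the end directions and the curvature bound lowers the length by at most $C\varepsilon^{2^{1-N}}$, where $C$ depends on the data. The exponent is best possible for every $N$. For $N\ge2$ it is attained by certain collinear nodes when only the curvature bound is relaxed, and we find the leading term. We also define a degree $k$, read off from the arc types of the optimal curves, and improve the exponent to $2^{-k}$, provided that no optimal stage consists of one or two arcs whose longest is exactly a semicircle. In an example with eleven integer nodes, raising the curvature bound from $1$ to $1+10^{-15}$ reduces the length from $17.12$ to less than $16.31$.

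*Key words:* Markov–Dubins path, Interpolation, Sensitivity, Hölder calmness, Error bound, Abnormal optimal control problem.

**AMS subject classifications.** Primary 49K40, 49J15. Secondary 90C31, 65K10.

## 1 Introduction

Let $p_0,\ldots,p_N$ be points of the plane, called *nodes*, with $p_{i-1}\ne p_i$. Let $\theta_0,\theta_f$ be angles, let $a>0$, and write $e(\theta)=(\cos\theta,\sin\theta)$. Following Kaya [9], a *Markov–Dubins interpolating curve* is a solution of

$$
\text{(P)}\quad\left\{\begin{array}{rl}
\min & t_N\\[1mm]
\text{s.t.} & z(t_i)=p_i,\quad 0=t_0<t_1<\cdots<t_N,\\[1mm]
& \dot z(0)=e(\theta_0),\quad \dot z(t_N)=e(\theta_f),\\[1mm]
& |\dot z|=1,\quad |\ddot z|\le a\ \text{ a.e.},
\end{array}\right.
$$

where $\dot z$ is Lipschitz and the times $t_i$ are free. The part of the curve from $p_{i-1}$ to $p_i$ is *stage* $i$. We denote the data by $\Delta=(p_0,\ldots,p_N,\theta_0,\theta_f,a)$ and the optimal length by $T(\Delta)$.

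By the Arzelà–Ascoli theorem, the minimum is attained and $T$ is lower semicontinuous. A numerical solver satisfies the constraints only to within a tolerance, so its curve is feasible for slightly different data. This leads to our question: *how much length can be saved by violating the constraints of* (P) *by $\varepsilon$?*

### 1.1 Existing results on Markov–Dubins interpolation

Write $S$ for a straight segment and $C$ for an arc of radius $1/a$, which turns either left ($L$) or right ($R$). Dubins' theorem [4] (see also [8, Theorem 1]) states that every solution with $N=1$ has type $CSC$ or $CCC$, or a subword of these. In type $CCC$ the middle arc is longer than $\pi/a$. The same therefore holds in each stage when $N>1$.

Kaya [8] showed that the abnormal solutions for $N=1$, those for which the multiplier of the length can be zero, have type $C$ or $CC$, and that they are also normal. In [9] he studied abnormal interpolating curves, and singled out a switch of the curvature at a node as a rare event. He also reduced (P) to a finite-dimensional problem, which he solved with a feasibility tolerance of $10^{-15}$. These three features of [9] prompted the present work.

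Goaoc, Kim and Lazard [5] reduce the interpolation problem to a family of convex problems when consecutive nodes are at least $4/a$ apart. Manyam and Rathinam [11] obtain lower bounds by relaxing the continuity of the direction at the nodes.

### 1.2 Sensitivity and the Markov–Dubins problem

The discontinuities of $T$ for $N=1$ are well known; see the synthesis of Bui, Boissonnat, Souères and Laumond [1] and the examples of Díaz and Ayala [3]. They rule out a two-sided estimate. In planning among obstacles, Jacobs and Canny [7] avoid this instability by comparing only with robust paths. We know of no sharp quantitative form of the lower semicontinuity of $T$ for interpolating curves. A one-sided estimate with exponent one is what Clarke [2] calls *calmness*.

Exponents of the form $2^{-k}$ are familiar from error bounds for convex quadratic inequalities (Wang and Pang [13]) and for linear matrix inequalities (Sturm [12]). There $k$ is a degree of singularity, and the standard example is a chain of inequalities $x_{j+1}^2\le x_j$. We find such a chain in (P), and our degree is modelled on theirs. Since (P) is not convex, their theorems do not give our upper bound.

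### 1.3 Contributions

Theorem 1 states that for every $\Delta$ there is a constant $C$ such that

$$T(\Delta')\ \ge\ T(\Delta)-C\,|\Delta'-\Delta|^{2^{1-N}}$$

for all $\Delta'$ near $\Delta$. It assumes neither separation of the nodes nor uniqueness or nondegeneracy of the solution.

Theorem 2 gives, for every $N\ge2$, collinear nodes for which raising $a$ by $\varepsilon$ saves a length asymptotic to an explicit multiple of $\varepsilon^{2^{1-N}}$. In the worst case, therefore, each additional node halves the number of digits of the length that a small tolerance guarantees (Corollary 1).

Theorem 3 identifies the cause. Under a hypothesis that excludes certain exact semicircles, the exponent is at least $2^{-k}$, where $k$ is determined by the stages of type $C$ and $CC$. By Proposition 1, $k$ exceeds the number of switches at nodes by at most one. Under this hypothesis, an exponent below $1/2$ requires the rare event of [9].

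Section 2 treats a single stage, and Section 3 proves the general estimate. Section 4 deals with sharpness and the degree. Section 5 gives the numerical consequences, and Section 6 lists some open problems.

## 2 Turning Circles and Perturbation of a Stage

Scaling gives $T(p,\theta_0,\theta_f,a)=a^{-1}T(ap,\theta_0,\theta_f,1)$. Since $T$ is locally bounded, a change of $a$ amounts to a dilation of the nodes, up to an error linear in that change. We therefore take $a=1$ unless stated otherwise. All curves have unit speed and curvature at most one.

Write $\dot z=e(\theta)$ with a continuous *heading* $\theta$, and put $u=\dot\theta$. The *spread* of a curve is $\max\theta-\min\theta$. By Dubins' theorem, an optimal stage either has type $CSC$, where subarcs may have length zero, or has type $CCC$ and spread greater than $\pi$.

Let $n(\theta)=(-\sin\theta,\cos\theta)$. The turning circles of an oriented point $(p,\theta)$ have centres $c_L=p+n(\theta)$ and $c_R=p-n(\theta)$. For a pair $(p,\theta)$, $(p',\theta')$, define

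$$\tau=\theta'-\theta,\qquad \xi=c_L'-c_L,\qquad G_+=|c_R'-c_L|^2-4,\qquad G_-=|c_L'-c_R|^2-4 .$$

Along a curve, $\dot c_L=(1-u)\,e(\theta)$. A curve of length $\ell$ with end headings $\theta,\theta'$ therefore satisfies

$$\xi=\int_0^\ell(1-u)\,e(\theta(t))\,dt,\qquad \ell-\tau=\int_0^\ell(1-u)\,dt\ \ge\ |\xi|, \tag{1}$$

with equality for type $LSL$. If $d=|p'-p|$ and headings are measured from the direction of $p'-p$, direct expansion gives, as in Kim and Cheong [10],

$$G_\pm=d^2-4+4c^2\pm4dcs,\qquad c=\cos\frac{\theta'-\theta}2,\quad s=\sin\frac{\theta'+\theta}2 . \tag{2}$$

For a curve of type $LSR$ whose segment has length $v$ and heading $\varphi$, we have $c_R'-c_L=v\,e(\varphi)-2n(\varphi)$. Hence $v^2=G_+$, and the length $2\varphi-\theta-\theta'+v$ equals

$$2\arg(c_R'-c_L)+\pi-\theta-\theta'+\psi(G_+),\qquad \psi(G)=\sqrt G-2\arctan\frac{\sqrt G}2, \tag{3}$$

for the appropriate local branch of the argument. Since $0\le\psi'\le1/8$, this expression is locally Lipschitz on $\{G_+\ge0\}$. If both arcs have positive length, the same equations define an $LSR$ curve for all nearby oriented points with $G_+\ge0$.

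The first lemma uses the familiar device of inserting segments along tangents; compare [10, Lemma 1].

**Lemma 1 (Flexible Stages).** *Let a curve of length $\ell$ join two oriented points, and move these by at most $\eta$, where $\eta$ is small. The new oriented points can be joined by a curve of length at most*

*(a) $\ell+O(\eta)$, if the curve contains a segment of length at least $c_0>0$ or has spread at least $\pi+c_0$;*

*(b) $\ell+O(\sqrt\eta)$, if the curve has spread at least $\pi$.*

*The constants depend only on $c_0$ in (a) and are absolute in (b).*

*Proof.* Attach arcs of length at most $\eta$ to correct the two end headings, and translate the curve to its new initial point. It remains to translate the terminal point by a vector $w=O(\eta)$.

(a) Given a segment of length $c_0$, replace it by the graph of a cubic with the same end tangents and with its far end displaced by $w$. This graph has curvature $O(\eta)$ and length $c_0+O(\eta)$. If instead the spread is at least $\pi+c_0$, three tangent vectors positively span the plane, with constants depending only on $c_0$. Insert segments of length $O(\eta)$ along them.

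(b) The curve has two opposite tangents, $e(\varphi)$ and $-e(\varphi)$. At the first, insert a piece $LR$ or $RL$ with both arcs of length $b$. This translates the rest of the curve by $2\sin b\;e(\varphi)\pm2(1-\cos b)\,n(\varphi)$. Some $b=O(\sqrt\eta)$ produces the normal component of $w$. The remaining error is a multiple of $e(\varphi)$ of size $O(\sqrt\eta)$, and a segment along one of the two tangents removes it. ∎

Next we describe the curves near a single left arc. Let $\Omega=\{\zeta\in\mathbb R^2:|\zeta-(0,2)|\ge2\}$, and let $\delta(\zeta)$ be the length of the shortest path in $\Omega$ from $0$ to $\zeta$. Any two points of $\Omega$ are joined within $\Omega$ by a path of length at most $\pi/2$ times their distance, so $\delta$ is Lipschitz.

In the closed lower half-plane, $\delta(\zeta)=|\zeta|$. A point of $\Omega$ near $0$ in the first quadrant is reached by following the circle and then a tangent, so that

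$$\zeta=(2\sin\beta,\,2-2\cos\beta)+v\,e(\beta),\qquad \delta(\zeta)=2\beta+v, \tag{4}$$

with small $\beta,v\ge0$. The second quadrant is symmetric. In particular, $\delta(\zeta)=|\zeta|+o(|\zeta|)$.

Put

$$\zeta_+=\big(\xi\cdot e(\theta'),\ \xi\cdot n(\theta')\big),\qquad \zeta_-=\big(\xi\cdot e(\theta),\ -\xi\cdot n(\theta)\big).$$

Since $G_+=|\xi-2n(\theta')|^2-4$ and $G_-=|\xi+2n(\theta)|^2-4$, the condition $G_\pm\ge0$ is equivalent to $\zeta_\pm\in\Omega$. On the set $\{G_+\ge0,\ G_-\ge0\}$ we thus have a locally Lipschitz function

$$\Lambda=\tau+\max\{\delta(\zeta_+),\delta(\zeta_-)\}=\tau+|\xi|+o(|\xi|). \tag{5}$$

**Lemma 2 (Curves Near One Arc).** *Consider oriented points near the ends of a left arc of length $\alpha\in(0,\pi]$, with $\tau$ near $\alpha$.*

*(a) If $G_+\ge0$ and $G_-\ge0$, they are joined by a curve of length at most $\Lambda$.*

*(b) Suppose they are joined by a $CSC$ curve of spread less than $\pi$ whose straight and right-turning parts are short. Then $G_\pm\ge0$, and that curve has length $\Lambda$.*

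*Proof.* (a) Write $\xi=|\xi|\,e(\omega)$ with $\theta\le\omega<\theta+2\pi$, taking $\omega=\theta$ if $\xi=0$. If $\omega\le\theta'$, use the $LSL$ curve with subarc lengths $\omega-\theta$, $|\xi|$, $\theta'-\omega$.

Suppose $\omega>\theta'$. The two inequalities read $4\sin(\omega-\theta')\le|\xi|$ and $4\sin(\theta-\omega)\le|\xi|$. As $\xi$ is small, they exclude the overlapping intervals $(\theta',\theta'+\pi)$ and $(\theta+\pi,\theta+2\pi)$, apart from small neighbourhoods of their ends. So $\omega$ is either just above $\theta'$ or just below $\theta+2\pi$.

In the first case $\zeta_+$ has the form (4). By (1), the $LSR$ curve with subarc lengths $\tau+\beta$, $v$, $\beta$ has the required $\tau$ and $\xi$. It therefore joins the given points, and its length is $\tau+\delta(\zeta_+)$. The second case gives an $RSL$ curve of length $\tau+\delta(\zeta_-)$ in the same way.

(b) For type $LSL$, both $\zeta_\pm$ lie in the closed lower half-plane, and the length is $\tau+|\xi|=\Lambda$. For type $LSR$, $\zeta_+$ has the form (4) and the length is $\tau+\delta(\zeta_+)$. All headings lie in $[\theta,\theta+\pi)$, so by (1) the point $\zeta_-$ lies in the closed lower half-plane. Thus $\delta(\zeta_-)=|\xi|\le\delta(\zeta_+)$. Type $RSL$ is symmetric. ∎

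## 3 A Hölder Estimate for Interpolating Curves

We argue with sequences. Let $0<\varepsilon_\nu\to0$, let $|\Delta_\nu-\Delta|=O(\varepsilon_\nu)$, and let $z_\nu$ be optimal for $\Delta_\nu$, with length $|z_\nu|$. To prove a one-sided estimate with exponent $\gamma$, it suffices to show that every such sequence has a subsequence on which

$$T(\Delta)\le|z_\nu|+O(\varepsilon_\nu^{\gamma}).$$

We pass to subsequences freely and usually omit the index $\nu$. The symbols $O$ and $o$ refer to $\nu\to\infty$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

We may assume that each stage of $z_\nu$ has a fixed type and that all subarc lengths converge. The limit curve $z$ is feasible for $\Delta$. Let $x_i\to0$ be the heading of $z_\nu$ at node $i$ minus that of $z$. Then $x_0,x_N=O(\varepsilon)$, but we have no rate for the other $x_i$.

Let $\ell_i$ be the length of stage $i$ of $z_\nu$. Let $D_i(x,y)$ be the shortest length between the *unperturbed* nodes $p_{i-1},p_i$ when the headings of $z$ there are increased by $x$ and $y$. Then

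$$T(\Delta)\le\sum_{i=1}^N D_i(\tilde x_{i-1},\tilde x_i)\qquad\text{whenever }\tilde x_0=\tilde x_N=0 . \tag{6}$$

Our task is to choose $\tilde x_i$ close to $x_i$ without making any $D_i$ jump. When discussing one stage, we write $x,y,\ell,D$ for $x_{i-1},x_i,\ell_i,D_i$.

Call a stage *tight* if $z$ has no straight segment in it and every $z_\nu$ has spread less than $\pi$ in it. After passing to a subsequence, Lemma 1 applies uniformly to each stage that is not tight. In a tight stage, $z_\nu$ has type $CSC$, and $z$ consists of one arc or two opposite arcs, each of length at most $\pi$.

By reflection, suppose that this limit has type $L$ or $LR$. Let $g_\pm(x,y)$ be the values of $G_\pm$ at the unperturbed nodes with shifted headings. The *constraints* of the stage are $g_+$ for type $LR$, and both $g_+$ and $g_-$ for type $L$. Let $F\subset\mathbb R^2$ be the closed set on which the constraints are nonnegative.

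**Lemma 3 (Tight Stages).** *In a tight stage the following hold.*

*(a) Each constraint is at least $-O(\varepsilon)$ at $(x,y)$. If $(\tilde x,\tilde y)\in F$ tends to $0$, then*

$$D(\tilde x,\tilde y)\le\ell+O(|\tilde x-x|+|\tilde y-y|+\varepsilon).$$

*(b) Near the origin, $\partial F$ is a finite, possibly empty, union of graphs of functions $h$. Each $h$ is defined on one side of $0$ and satisfies $|h(t)|\asymp|t|^m$ and $h'(t)=O(|t|^{m-1})$ as $t\to0$, for some $m\in\{\frac12,1,2\}$.*

*(c) The distance from $(x,y)$ to $F$ is $O(\varepsilon)$, unless the limit is a single semicircle. In that case it is $O(\sqrt\varepsilon)$, and only $m=1$ occurs in (b).*

*Proof.* If the limit has type $LR$, then $z_\nu$ has type $LSR$, and (a) follows from $G_+=v^2$ and (3). If the limit has type $L$, then (a) follows from Lemma 2 and the Lipschitz continuity of $\Lambda$.

For (b) and (c), let $\alpha,\beta$ be the lengths of the left and right arcs, with $\beta=0$ for type $L$. Differentiating the definition of $G_+$ gives

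$$g_+(0,0)=0,\qquad \nabla g_+(0,0)=4(\sin\alpha,\sin\beta).$$

The same definition gives $g_+(0,y)=-2(1-\cos y)$ if $\beta=0$, and $g_+(0,y)=6(1-\cos y)$ if $\beta=\pi$. Symmetric formulas hold at the other end and for $g_-$. Below, $A,B,A',B'$ denote smooth functions that are positive at the origin. There are five cases.

(i) *Two arcs, both shorter than $\pi$.* Here

$$g_+=Ax+By. \tag{7}$$

So $m=1$. Part (c) follows from (a), because the gradient is nonzero.

(ii) *Two arcs, exactly one of length $\pi$.* The gradient is again nonzero. By the implicit function theorem, $\partial F$ is an analytic curve having contact of order exactly two with a coordinate axis. So $m=\frac12$ or $m=2$.

(iii) *Two arcs of length $\pi$.* The nodes are at distance $4$, so $|c_R'-c_L|\ge2$ for all headings, and $F=\mathbb R^2$.

(iv) *One arc shorter than $\pi$.* Here

$$g_+=Ax-By^2,\qquad g_-=-A'y-B'x^2, \tag{8}$$

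with $A=A'=4\sin\alpha$ and $B=B'=1$ at the origin. Thus $(g_+,g_-)$ are local coordinates in which $F$ is a quadrant, and (c) follows. The two sides of the quadrant have $m=\frac12$ and $m=2$.

(v) *One semicircle.* By (2) with $d=2$, we have $g_\pm=4c(c\pm2s)$, where $c=\sin\frac{x-y}2$ and $s=\sin\frac{x+y}2$ are local coordinates. Hence $F=\{c=0\}\cup\{|c|\ge2|s|\}$. Its boundary consists of three smooth curves with slopes $1$, $-\frac13$ and $-3$ at the origin. By (a), $|c|(|c|-2|s|)\ge-O(\varepsilon)$. So either $|c|\le\sqrt\varepsilon$ or $2|s|-|c|\le O(\sqrt\varepsilon)$, which proves (c). ∎

The next lemma passes a correction through a stage at the cost of one square root. It also keeps the correction small relative to the heading shift, which is what allows the step to be repeated.

**Lemma 4 (Propagation of a Correction).** *In any stage, suppose that $\sqrt\varepsilon=o(|x|)$ and $\tilde x-x=o(|x|)$. Put $\eta=|\tilde x-x|+\varepsilon$.*

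*(a) If $\sqrt\varepsilon=o(|y|)$, there is $\tilde y$ such that*

$$\tilde y-y=o(|y|),\qquad \tilde y-y=O(\sqrt\eta),\qquad D(\tilde x,\tilde y)\le\ell+O(\sqrt\eta).$$

*(b) If $y=O(\varepsilon)$, then $D(\tilde x,0)\le\ell+O(\sqrt\eta)$.*

*Proof.* If the stage is not tight, use Lemma 1, with $\tilde y=y$ in (a). Otherwise let $(x',y')$ be a point of $F$ nearest to $(x,y)$, at distance $\mu$. Lemma 3(c) gives $\mu=O(\sqrt\varepsilon)$, so $\eta+\mu=o(|x|)$. By Lemma 3(a), it suffices to find a suitable point $(\tilde x,\tilde y)\in F$ in (a), and to show that $(\tilde x,0)\in F$ in (b).

(a) Here also $\mu=o(|y|)$. If $(\tilde x,y')\in F$, take $\tilde y=y'$. If not, the horizontal segment from $(x',y')$ to $(\tilde x,y')$ meets the graph of one of the functions $h$ of Lemma 3(b). Take $\tilde y=h(\tilde x)$. Every abscissa on the segment is $(1+o(1))x$, so

$$|y'|\asymp|x|^m,\qquad |\tilde y-y'|=O\big(|x|^{m-1}(\eta+\mu)\big)=o(|y'|).$$

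If $m\ge1$, the difference $\tilde y-y'$ is $O(\eta+\mu)=O(\sqrt\eta)$. If $m=\frac12$, then $\mu=O(\varepsilon)$ by Lemma 3(c), and the difference is $O(\eta/\sqrt{|x|})=O(\sqrt\eta)$.

(b) On the segment from $(x',y')$ to $(\tilde x,0)$, the abscissa is $(1+o(1))x$ and the ordinate is $O(\varepsilon+\mu)$. The ordinate is thus $o(|x|)$ for a single semicircle and $o(x^2)$ otherwise. In either case it is $o(|x|^m)$ for every $m$ that occurs. The segment therefore misses $\partial F$, and so lies in $F$. ∎

**Theorem 1 (Hölder Calmness).** *For any data $\Delta$ with $N$ stages there is a constant $C$ such that, for all $\Delta'$ sufficiently near $\Delta$,*

$$T(\Delta')\ \ge\ T(\Delta)-C\,|\Delta'-\Delta|^{2^{1-N}} .$$

*Proof.* We use induction on $N$.

Let $N=1$. Up to reflection, $z_\nu$ has type $LSL$, $LSR$ or $LRL$. For the first two, (1) and (3) give $|z_\nu|=|z|+O(\varepsilon)$, and $|z|\ge T(\Delta)$. For $LRL$, let $\beta_\nu>\pi$ be the length of the middle arc. If $\lim\beta_\nu>\pi$, apply Lemma 1(a). If $\beta_\nu\to\pi$, then

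$$|z_\nu|=\tau_\nu+2\beta_\nu\ \ge\ \tau_\nu+2\pi=|z|+O(\varepsilon).$$

Now let $N\ge2$. Suppose first that $x_i=O(\sqrt\varepsilon)$ along a subsequence, for some $0<i<N$. Prescribe at $p_i$ the heading of $z$. This splits $\Delta$ into data $\Delta^1,\Delta^2$, each with at most $N-1$ stages. The two parts of $z_\nu$ are feasible for data within $O(\sqrt\varepsilon)$ of these. By the induction hypothesis,

$$T(\Delta)\le T(\Delta^1)+T(\Delta^2)\le|z_\nu|+O\big((\sqrt\varepsilon)^{2^{2-N}}\big),$$

as required.

Otherwise $\sqrt\varepsilon=o(|x_i|)$ at every interior node. Put $\tilde x_0=\tilde x_N=0$ and $\tilde x_1=x_1$. Lemma 4(b), applied to the first stage traversed backwards, gives $D_1(0,x_1)\le\ell_1+O(\sqrt\varepsilon)$.

Apply Lemma 4(a) to stages $2,\ldots,N-1$ in turn to define $\tilde x_2,\ldots,\tilde x_{N-1}$. Then apply Lemma 4(b) to stage $N$. With $\eta_i=|\tilde x_{i-1}-x_{i-1}|+\varepsilon$, we obtain

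$$D_i(\tilde x_{i-1},\tilde x_i)\le\ell_i+O(\sqrt{\eta_i}),\qquad 2\le i\le N.$$

Since $\eta_2=\varepsilon$ and $\eta_{i+1}=O(\sqrt{\eta_i})$, we have $\sqrt{\eta_i}=O(\varepsilon^{2^{1-i}})$. Substitution in (6) completes the proof. ∎

## 4 Sharpness and the Degree of Abnormality

### 4.1 Collinear nodes attaining the exponent

For $N=1$, shortening a straight segment shows that the exponent in Theorem 1 cannot be improved. For larger $N$ we need a classical fact, of which we include a short proof.

**Lemma 5 (Return to a Turning Circle).** *A curve of length $\ell\le\pi$ that ends on one of its initial turning circles is an arc of that circle.*

*Proof.* Let $c$ be the centre and put $f=|z-c|^2-1$. Then $f(0)=\dot f(0)=0$ and $\ddot f\ge2-2|z-c|$, so $\ddot f+f\ge(|z-c|-1)^2$. The identity

$$0=f(\ell)=\int_0^\ell\sin(\ell-t)\,(\ddot f+f)(t)\,dt$$

now forces $|z-c|\equiv1$. ∎

**Theorem 2 (Sharpness).** *Let $N\ge2$, $0<\alpha\le\pi/2$ and $d=2\sin(\alpha/2)$. Suppose that $N(\alpha-d)<\pi-d$, as holds for all small $\alpha$. Take*

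$$p_j=(jd,0)\ \ (0\le j<N),\qquad p_N=((N+1)d,0),\qquad \theta_0=-\frac\alpha2,\qquad \theta_f=(-1)^{N+1}\frac\alpha2 ,$$

*and write $T(a)$ for the optimal length with curvature bound $a$. Then $T(1)=N\alpha+d$ and, as $\varepsilon\downarrow0$,*

$$T(1)-T(1+\varepsilon)\ \sim\ 4\sin\alpha\,\Big(1-\cos\frac\alpha2\Big)\left(\frac{\varepsilon}{8\cos^2(\alpha/2)}\right)^{2^{1-N}} .$$

*Proof. The solution for $a=1$.* Let the first $N-1$ stages of $z$ be arcs of length $\alpha$, alternately left and right, starting with a left arc. Let its last stage have type $CSC$ with subarc lengths $\alpha/2$, $d$, $\alpha/2$, both arcs turning against the preceding one. This curve is feasible and has length $N\alpha+d$. We claim that it is the only solution.

If one of the first $N-1$ stages of a competitor is longer than $\pi$, its total length exceeds $\pi+Nd>N\alpha+d$. Otherwise Lemma 5 shows, one stage after another, that these stages coincide with those of $z$.

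From now on, reflect the even-numbered stages in the horizontal axis, so that all arcs of $z$ turn left. In the last stage of a competitor, $\xi=(d,0)$ and $\tau\equiv\alpha\pmod{2\pi}$. If $\tau\ne\alpha$, its length is at least $2\pi-\alpha>\alpha+d$. If $\tau=\alpha$, then (1) bounds its length below by $\alpha+d$. Equality requires $e(\theta)=(1,0)$ almost everywhere on $\{u<1\}$, which forces the stated $LSL$ curve. This proves the claim.

*The heading constraints.* Dilate the nodes by $1+\varepsilon$ and keep $a=1$. The optimal length becomes

$$T_\varepsilon=(1+\varepsilon)T(1+\varepsilon)\le(1+\varepsilon)T(1).$$

By uniqueness, the optimal curves converge to $z$. Write the heading at node $j$, before reflection, as $(-1)^{j+1}(\alpha/2-b_j)$, with $b_0=0$. Stage $j<N$ then has $x=b_{j-1}$ and $y=-b_j$. By (2) and (8),

$$\begin{aligned}
G_+&=(4\sin\alpha+o(1))\,b_{j-1}-(1+o(1))\,b_j^2+(2d^2+o(1))\,\varepsilon,\\
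G_-&=(4\sin\alpha+o(1))\,b_j-(1+o(1))\,b_{j-1}^2+(2d^2+o(1))\,\varepsilon .
\end{aligned} \tag{9}$$

Define $B_j>0$ by $B_1^2=2d^2\varepsilon$ and $B_j^2=4B_{j-1}\sin\alpha$. Explicitly,

$$B_j=4\sin\alpha\left(\frac{\varepsilon}{8\cos^2(\alpha/2)}\right)^{2^{-j}} .$$

The optimal curves satisfy $G_+\ge0$ by Lemma 2(b). Induction in (9) then gives $|b_j|\le(1+o(1))B_j$.

*The length.* Put $B=B_{N-1}$ and $b=b_{N-1}$. For any headings with $b_j=O(B_j)$, the quantities $\varepsilon$, $b^2$ and $b_0,\ldots,b_{N-2}$ are $o(B)$. So $\tau+|\xi|=\alpha+o(B)$ in each of the first $N-2$ stages. In both of the last two stages $\tau=\alpha-b$, and respectively

$$\xi=b\,e(\alpha/2)+o(B),\qquad \xi=(d,0)+b\,e(-\alpha/2)+o(B).$$

Summing over the stages gives

$$\sum(\tau+|\xi|)=T(1)+(|b|-b)-b\Big(1-\cos\frac\alpha2\Big)+o(B). \tag{10}$$

By (1), it follows that $T_\varepsilon\ge T(1)-B(1-\cos\frac\alpha2)+o(B)$.

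Conversely, fix $0<q<1$ and choose $b_j=qB_j$ for $1\le j<N$. For small $\varepsilon$, both expressions in (9) are positive. Lemma 2(a) and (5) give curves of length at most $\tau+|\xi|+o(B)$ in the first $N-1$ stages. In the last stage there is an $LSL$ curve of length $\tau+|\xi|$. By (10),

$$T_\varepsilon\le T(1)-qB\Big(1-\cos\frac\alpha2\Big)+o(B).$$

Since $q<1$ is arbitrary and $T_\varepsilon-T(1+\varepsilon)=o(B)$, the theorem follows. ∎

**Remark 1 (An Abnormal Curve with a Straight Segment).** The curve $z$ above has no normal multipliers. In the notation of [9], the continuous switching function $\lambda_3$ vanishes at $p_{N-1}$, where the curvature changes sign. In the last stage, the maximum principle gives $|\lambda_3|=\lambda_0(1-\cos\theta)$, because the segment has heading zero. At $p_{N-1}$ this forces $\lambda_0=0$, and then all multipliers vanish in that stage. The statement in [9, Remark 3] that a segment excludes abnormality relies on the multipliers being nontrivial in each stage separately. This example shows that they need not be.

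### 4.2 The degree of an interpolating curve

Call a stage of an optimal curve *rigid* if it has type $C$ or $CC$ and all its arcs are shorter than $\pi/a$. Such stages are isolated among curves with the same oriented ends (see [3]), and their types are those of the abnormal stages in [9, Lemma 6]. Call a stage *borderline* if it has type $C$ or $CC$ and its longest arc has length exactly $\pi/a$.

We record how bounds on the headings pass through rigid stages. Form a directed graph with vertices $(i,\sigma)$, where $0\le i\le N$ and $\sigma=\pm1$. The vertex $(i,\sigma)$ stands for an upper bound on $\sigma x_i$. The four vertices with $i=0$ or $i=N$ are *sources*.

For each rigid stage $i$, let $\sigma=1$ if its first arc turns left and $\sigma=-1$ otherwise.

- For type $CC$, add the edges $(i-1,\sigma)\to(i,-\sigma)$ and $(i,\sigma)\to(i-1,-\sigma)$, each of weight $0$.
- For type $C$, add edges in both directions between $(i-1,\sigma)$ and $(i,-\sigma)$, each of weight $1$. Also declare $(i-1,-\sigma)$ and $(i,\sigma)$ to be sources.

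The *level* of a vertex is its weighted distance from the set of sources, which may be infinite. The *degree of abnormality* of the curve is the largest finite level.

**Proposition 1 (Degree and Switches at Nodes).** *If the signed curvature switches between $a$ and $-a$ at exactly $s$ interior nodes, the degree is at most $\min\{s+1,N-1\}$. It is zero if no rigid stage has type $C$.*

*Proof.* A path without repeated vertices cannot traverse the same stage twice in succession, so it moves steadily to the right or to the left. A vertex of positive level lies at an interior node, so such a path to it has at most $N-1$ edges.

An edge of weight $1$ can be followed by an edge of the adjacent stage only if the two arcs at their common node turn in opposite directions. Hence every edge of weight $1$, except possibly the last edge of the path, accounts for a different switch. Finally, without rigid stages of type $C$ all weights are zero. ∎

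**Theorem 3 (The Exponent in Terms of the Degree).** *Suppose that every optimal curve for $\Delta$ has degree at most $k$ and has no borderline stage. Then there is a constant $C$ such that, for all $\Delta'$ sufficiently near $\Delta$,*

$$T(\Delta')\ \ge\ T(\Delta)-C\,|\Delta'-\Delta|^{2^{-k}} .$$

*Proof.* Take a sequence as in Section 3. If $|z|>T(\Delta)$ there is nothing to prove, so let $z$ be optimal. Its rigid stages are tight. Each other stage contains a segment or has spread greater than $\pi$, so Lemma 1(a) applies to it.

Put $\mu=\varepsilon^{2^{-k}}$. By (6), Lemma 1(a) and Lemma 3(a), it suffices to find $\tilde x_i=x_i+O(\mu)$, with $\tilde x_0=\tilde x_N=0$, at which the constraints of all rigid stages are nonnegative.

By (7) and (8), the constraints of a rigid stage with sign $\sigma$ are

$$\begin{array}{ll}
\sigma(Ax_{i-1}+Bx_i) & \text{for type } CC,\\[1mm]
\sigma Ax_{i-1}-Bx_i^2\quad\text{and}\quad -\sigma A'x_i-B'x_{i-1}^2\qquad & \text{for type } C.
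\end{array}$$

All of them are at least $-O(\varepsilon)$. It follows that $\sigma x_i\le O(\varepsilon)$ at each source $(i,\sigma)$. An edge of weight $0$ transmits such a bound up to a constant, and an edge of weight $1$ transmits its square root. Hence $\sigma x_i\le O(\mu)$ whenever $(i,\sigma)$ has finite level.

Call node $i$ *pinned* if both its vertices have finite level. At such a node $x_i=O(\mu)$, and we set $\tilde x_i=0$. If one end of a rigid stage of type $C$ is pinned, so is the other. In a stage with both ends pinned, the constraints now vanish exactly.

Regard the remaining constraints as functions of the unpinned variables. Their values are at least $-O(\mu)$, and their gradients at the origin are nonzero. We claim that no nontrivial nonnegative combination of these gradients vanishes.

Suppose that one does. Each variable occurring in it must occur in exactly two terms, with opposite signs, one from the stage on its left and one from the stage on its right. Let $x_i$ be the leftmost such variable, and let $-\sigma$ be its sign in the left term. That term involves no other variable. It therefore comes from a stage of type $C$, or from a stage of type $CC$ with a pinned left end. In both cases $(i,\sigma)$ has finite level.

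The right term has sign $\sigma$. If it also involves $x_{i+1}$, it comes from a stage of type $CC$, and $(i+1,-\sigma)$ has finite level. Continuing in this way, we reach an unpinned node $j$ such that $(j,\sigma')$ has finite level and the right term involves only $x_j$, with sign $\sigma'$. This term comes from a stage of type $C$, or from a stage of type $CC$ with a pinned right end. In both cases $(j,-\sigma')$ has finite level. So $j$ is pinned, a contradiction.

By Gordan's alternative [6], the claim implies that some vector $w$ has positive inner product with all the remaining gradients. Put $\tilde x_i=x_i+K\mu w_i$ at the unpinned nodes. Since the gradients are continuous and $x_i\to0$, a sufficiently large constant $K$ makes every remaining constraint nonnegative. ∎

**Remark 2.** The curve of Theorem 2 has no borderline stage, and its vertex $(j,(-1)^j)$ has level $j$ for $j<N$. Its degree is therefore $N-1$, so the exponent in Theorem 3 cannot be improved for any $k$. The shortest curves reported in the four examples of [9] have degree zero and no borderline stage. If they are the only solutions, those four problems are calm.

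## 5 Feasibility Tolerance and a Numerical Example

### 5.1 The arc-parameterized problem

Problem (Ps) of [9] represents each stage by the word $LRSLR$, with five nonnegative subarc lengths, and minimizes the sum of all these lengths. The headings are determined by the subarc lengths. The equality constraints prescribe the displacement in each stage, together with the sine and cosine of the final heading. Let $T^\eta$ be the optimal value when each of these equalities may be violated by at most $\eta$.

**Corollary 1 (Effect of a Tolerance).** *For any fixed data, $0\le T(\Delta)-T^\eta=O(\eta^{2^{1-N}})$ as $\eta\downarrow0$. For the data of Theorem 2 with $a=1$, we have $T(\Delta)-T^\eta\asymp\eta^{2^{1-N}}$.*

*Proof.* The word $LRSLR$ contains all of Dubins' types, so $T^\eta\le T(\Delta)$. A point satisfying the relaxed constraints describes a curve that is feasible for data within $O(\eta)$ of $\Delta$, and Theorem 1 applies. For the last assertion, an optimal curve through the nodes dilated by $1+\eta/(2d)$ satisfies the relaxed constraints. Now use Theorem 2. ∎

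### 5.2 A numerical example

Take $N=10$ and $\alpha=\pi/2$ in Theorem 2. The hypothesis holds because $10(\pi/2-\sqrt2)<1.57<\pi-\sqrt2$. After a rotation by $\pi/4$, the data are

$$(0,0),\ (1,1),\ \ldots,\ (9,9),\ (11,11),\qquad\theta_0=\theta_f=0 .$$

For $a=1$ the solution begins with nine alternating quarter circles, and

$$T(1)=5\pi+\sqrt2\approx17.1222 .$$

Now let $\varepsilon=10^{-15}$, and again dilate the nodes by $1+\varepsilon$ instead of changing $a$. In each of the first nine stages, turn until the tangent points at the next node and then go straight. Define $b_j$ as in the proof of Theorem 2, and let $v_j$ be the length of the straight segment. Starting from $b_0=0$, the tangency condition gives

$$v_j^2=2(1+\varepsilon)(\varepsilon+\sin b_{j-1}+1-\cos b_{j-1}),\qquad
b_j=\arctan v_j-\arctan\frac{1+\varepsilon-\cos b_{j-1}}{1+\varepsilon+\sin b_{j-1}} .$$

Stage $j$ has length $\pi/2-b_{j-1}-b_j+v_j$. The rounded values are as follows.

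| $j$ | $b_j$ | stage length |
|---|---|---|
| 1 | $4.47\times10^{-8}$ | 1.5708 |
| 2 | $2.99\times10^{-4}$ | 1.5708 |
| 3 | 0.0245 | 1.5705 |
| 4 | 0.2186 | 1.5502 |
| 5 | 0.5870 | 1.4590 |
| 6 | 0.7692 | 1.4157 |
| 7 | 0.7853 | 1.4142 |
| 8 | 0.7854 | 1.4142 |
| 9 | 0.7854 | 1.4142 |

An $LSR$ curve with subarc lengths approximately $0.1473$, $1.8478$ and $0.9327$ completes the last stage. The total is about $16.307$, so

$$T(1+10^{-15})<16.31 .$$

A relative change in the curvature bound as small as the tolerance used in [9] thus shortens the solution by more than $4.7\%$.

## 6 Conclusion and Open Problems

Near any given data, the optimal length in (P) can fall by at most a constant times the $2^{1-N}$-th power of the perturbation (Theorem 1). This exponent is attained (Theorem 2). In the absence of borderline stages, the loss is controlled by a degree that can be read from the arc types (Theorem 3). For a solution with single-arc stages, especially when the curvature switches at their nodes, a small residual need not indicate an accurate length.

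Theorem 1 covers borderline stages, but Theorem 3 does not. It would be useful to extend the degree to them, and to determine which exact exponents can occur.

Our constants come from compactness arguments. An effective version for rational data, bounding the constant and the size of the neighbourhood in terms of the length of the input, would turn Corollary 1 into a rule for choosing the tolerance.

The proofs also use the fact that a planar heading is a single number. The sharp exponent for interpolating curves in $\mathbb R^3$ remains to be found.
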